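\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\D}{\mathbf D}
\newcommand{\J}{\mathbf J}
\newcommand{\LL}{\mathbf L}
\newcommand{\M}{\mathbf M}
\newcommand{\Q}{\mathbf Q}
\newcommand{\RR}{\mathbf R}
\newcommand{\SSS}{\mathbf S}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\DD}{\boldsymbol\Delta}
\newcommand{\SG}{\boldsymbol\Sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\ww}{\mathbf w}
\newcommand{\xx}{\mathbf x}
\newcommand{\va}{\boldsymbol\alpha}
\newcommand{\vb}{\boldsymbol\beta}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An Elementary Proof of the Error Bounds for Signed Network Embedding, with Application to Communities and Anomalies}
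\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{zw} estimate the balance structure and the anomaly effect of a signed network by constrained maximum likelihood. Their main result bounds the errors of the two estimates and of their sum. This paper gives a short, self-contained proof of that result, with a slightly smaller explicit constant and an exponentially small failure probability. The noise is controlled by Jensen's inequality on a spherical cap, so no theorem on random matrices is quoted. The two components are then separated by applying one piecewise linear function to the centered signal matrix. This step needs no distinct eigenvalues, and it improves the bound for the anomaly effect from order $(na_n)^{-1/2}$ to order $n^{-1/2}$, where $n$ is the number of nodes and $a_n\to0$ is the anomaly rate. The guarantees for community detection and anomaly detection follow by counting.
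\end{abstract}

\section{Introduction}

A signed network records whether each tie is friendly or hostile. Balance theory \citep{heider,ch} predicts that such ties divide the nodes into camps, but observed networks also contain ties that cut against the camps. \citet{zw} describe both features with a latent space model in the spirit of \citet{hoff}. Their signal matrix is $\M=\LL+\SSS$, where a negative squared distance matrix $\LL$ carries the balance structure and a much weaker Gram matrix $\SSS$ carries the anomaly effect.

Their main result has two parts. The first, their Theorem 1, says that the constrained maximum likelihood estimate satisfies
\begin{equation}\label{eq:rn}
\frac1n\|\widehat\M-\M^*\|_F\le r_n:=4.02\sqrt{\frac{2(K+2)}{n}}\,\frac GH
\end{equation}
outside an event of exponentially small probability. Here $K$ is the total embedding dimension, and $G$ and $H$ bound the slope and the curvature of the log likelihood. The second, their Theorem 2, bounds the errors of $\widehat\LL$ and $\widehat\SSS$ separately. Their detection guarantees build on these estimates.

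The closest earlier argument is that of \citet{bj} for one-bit matrix completion; see also \citet{bhaskar}. It combines a Taylor expansion with the bound $2.01\sqrt n$ on the spectral norm of the normalized score matrix, and in the present model it gives exactly the constant in \eqref{eq:rn}. We use it as the benchmark, since the text of \citet{zw} available to us omits the proofs. Nearly all of its work lies in the norm bound, which is quoted from \citet[Theorem 3.4]{chatterjee}. That theorem rests on the enumeration of long closed walks \citep{fk,vu} and on Talagrand's concentration inequality. For separating $\LL$ from $\SSS$, the customary tool would be an eigenvector perturbation theorem of Davis--Kahan type \citep{yws}.

This paper makes three contributions. First, it proves \eqref{eq:rn} with no probabilistic input beyond Hoeffding's lemma and the inequalities of Jensen and Markov. The error is the sum of a matrix in a fixed subspace and a positive semidefinite matrix of rank at most $K$, and one short lemma on spherical caps controls both terms. Second, it shows that $\SSS$ is a $1$-Lipschitz function of $\M$. This deterministic fact gives identifiability and the separate error bounds at once, and it removes a factor $a_n^{-1/2}$ from the bound for $\widehat\SSS$. Third, it recovers both detection theorems, with a bound on the false discovery proportion that is smaller by a factor of order $a_n$.

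The individual devices have precedents. The Taylor step is that of \citet{bj}, and splitting the error along the column space of the truth is standard in low rank recovery \citep{rfp,nw}. Exponential moments are averaged over the sphere by \citet{gh}, and restricting such an average to a small set is the PAC-Bayesian technique found in \citet{cg} and \citet{zhiv}. Double centering goes back to \citet{torgerson}; \citet{ccz} use it in a recent distance model without an anomaly term. The inequality for Lipschitz functions of matrices appears in \citet{kittaneh}, and the count of misclustered nodes follows \citet[Lemma 5.3]{lr}. What we need from these works is proved below.

Section 2 recalls the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\|\cdot\|_{2\to\infty}$ for the largest Euclidean norm of a row, and $\|\cdot\|_0$ for the number of nonzero entries. The $k$th largest eigenvalue and singular value are $\lambda_k(\cdot)$ and $\sigma_k(\cdot)$. The all-ones vector is $\one_n$, and $\J_n=\mathbf I_n-\one_n\one_n^\top/n$. A scalar function acts on a symmetric matrix through its eigenvalues.

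\section{Signed Network Embedding}

\subsection{Embedding Model}

The model and the estimator in this section are those of \citet{zw}. One observes a symmetric $n\times n$ array with entries $y_{ij}\in\{-1,0,1\}$, independent for $i\le j$, such that
$$
\Pr(y_{ij}\ge t)=f(d_t+m_{ij}),\qquad t\in\{0,1\}.
$$
The increasing link $f$ and the intercepts $d_0>d_1$ are given. Write $p(t\mid m_{ij})=\Pr(y_{ij}=t)$. The parameters are $\B=(\vb_1,\dots,\vb_n)^\top\in\R^{n\times K_1}$ and $\A=(\va_1,\dots,\va_n)^\top\in\R^{n\times K_2}$, and they determine
$$
\LL=\big(-\|\vb_i-\vb_j\|^2\big)_{n\times n},\qquad \SSS=(s_{ij})=\A\A^\top,\qquad \M=(m_{ij})=\LL+\SSS .
$$
Let $K=K_1+K_2$. Expanding the squares gives
\begin{equation}\label{eq:X}
\M=\X-\vv\one_n^\top-\one_n\vv^\top,\qquad \X=2\B\B^\top+\A\A^\top,\qquad \vv=\big(\|\vb_i\|^2\big)_{i=1}^n,
\end{equation}
where $\X$ is positive semidefinite of rank at most $K$. Stars and hats mark the true and the estimated versions of all these objects.

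\subsection{Estimation Formulation}

Fix constants $C,\kappa>0$ and a positive sequence $a_n\to0$. Call $(\B,\A)$ \emph{feasible} if
\begin{gather}
\one_n^\top\B=\mathbf 0,\qquad \one_n^\top\A=\mathbf 0,\qquad \B^\top\A=\mathbf 0,\label{eq:orth}\\
\|\B\|_{2\to\infty}\le C,\qquad \|\A\|_{2\to\infty}\le C,\qquad \|\A\|_F\le\kappa\sqrt{a_n}\,\|\B\|_F .\label{eq:size}
\end{gather}
Every feasible pair has $|m_{ij}|\le5C^2$ and $\|\A\|_F^2\le\kappa^2C^2na_n$. The estimator $(\widehat\B,\widehat\A)$ is any maximizer of
$$
\ell(\M)=\sum_{i,j=1}^n\log p(y_{ij}\mid m_{ij})
$$
over the feasible pairs.

The detected communities $\widehat\N_1,\dots,\widehat\N_m$ form a $(1+\epsilon)$-approximate $k$-means partition of the rows of $\widehat\B$. That is, their within-cluster sum of squares is at most $1+\epsilon$ times the minimum. A pair $(i,j)$ is declared anomalous when $|\widehat s_{ij}|$ exceeds a threshold $\eta_n$.

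\section{Theory}

Let $I$ be an interval that contains the entries of every feasible $\M$, and on which each $p(t\mid\cdot)$ is positive and twice differentiable. Set
$$
G=\max_t\,\sup_{x\in I}\Big|\frac{\partial}{\partial x}\log p(t\mid x)\Big|,\qquad
H=\min_t\,\inf_{x\in I}\Big\{-\frac{\partial^2}{\partial x^2}\log p(t\mid x)\Big\}.
$$
\citet{zw} take $|x|\le5C^2+d_0$ as this feasible range, which is a valid choice whenever $d_0\ge0$. Then $G$ and $H$ are their $G_{5C^2+d_0}$ and $H_{5C^2+d_0}$. Their conditions are as follows.

\medskip
\noindent\textbf{Condition A1.} The rows of $\B^*$ and $\A^*$ have norm at most $C$, and $G<\infty$, $H>0$.

\medskip
\noindent\textbf{Condition A2.} The pair $(\B^*,\A^*)$ satisfies \eqref{eq:orth}.

\medskip
\noindent\textbf{Condition A3.} The matrices $(\B^*)^\top\B^*/n$ and $(\A^*)^\top\A^*/(na_n)$ have positive definite limits $\SG_1$ and $\SG_2$, with $\tr\SG_2<\kappa^2\tr\SG_1$.

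\medskip
The original Condition A3 also asks that each limit have distinct eigenvalues, which we do not need. As A3 concerns limits, the theorems, like the original ones, are statements about sufficiently large $n$. For Theorems \ref{thm:M} and \ref{thm:LS}, this means only that
\begin{equation}\label{eq:large}
\|\A^*\|_F\le\kappa\sqrt{a_n}\,\|\B^*\|_F\qquad\text{and}\qquad \tau:=\tfrac12\sigma_{K_1}^2(\B^*)\ge\kappa^2C^2na_n .
\end{equation}
The first inequality eventually holds by the trace condition, and it makes the true pair feasible. The second eventually holds because $\tau/n\to\lambda_{K_1}(\SG_1)/2$ while $a_n\to0$.

We begin with a quantitative form of identifiability.

\begin{lemma}\label{lem:sep}
Let $\tau=\sigma_{K_1}^2(\B^*)/2>0$. Suppose $(\B,\A)$ and $(\B^*,\A^*)$ satisfy \eqref{eq:orth}, and that $\|\A\|_F^2\le\tau$ and $\|\A^*\|_F^2\le\tau$. Put $\delta=\|\M-\M^*\|_F$. Then
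$$
\|\SSS-\SSS^*\|_F\le\delta\qquad\text{and}\qquad\|\LL-\LL^*\|_F\le2\delta .
$$
\end{lemma}

The case $\delta=0$ contains Lemma 1 of \citet{zw}, where $\|\A\|_F^2$ and $\|\A^*\|_F^2$ are both $o(n)$. The next two theorems form the main result.

\begin{theorem}\label{thm:M}
There are universal constants $C_1,C_2>0$ such that, under Conditions A1--A3, the event
\begin{equation}\label{eq:M}
\frac1n\|\widehat\M-\M^*\|_F\le\rho_n:=2\sqrt{\frac{8K+3}{n}}\,\frac GH
\end{equation}
has probability at least $1-C_1\exp(-C_2n)$.
\end{theorem}

\begin{theorem}\label{thm:LS}
Under Conditions A1--A3, on the event \eqref{eq:M},
$$
\frac1n\|\widehat\LL-\LL^*\|_F\le2\rho_n\qquad\text{and}\qquad\frac1n\|\widehat\SSS-\SSS^*\|_F\le\rho_n .
$$
\end{theorem}

Since $2\sqrt{8K+3}<4\sqrt{2(K+2)}$, we have $\rho_n<r_n$, so Theorem \ref{thm:M} implies \eqref{eq:rn}. The bounds in Theorem 2 of \citet{zw} are
$$
c\,\frac{C\sqrt{2K_1(K+2)}}{\sqrt n}\,\frac GH\qquad\text{and}\qquad c\,\frac{C\sqrt{2K_2(K+2)}}{\sqrt{na_n}}\,\frac GH
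$$
for an unspecified constant $c$. Because $\tr\SG_1\le C^2$, both follow from Theorem \ref{thm:LS} with $c=8/\sqrt{\tr\SG_1}$ once $a_n\le1$. Note also that $\|\SSS^*\|_F/n$ has order $a_n$. The relative error of $\widehat\SSS$ therefore vanishes when $na_n^2\to\infty$, whereas the earlier bound requires $na_n^3\to\infty$.

For community detection, the true embedding is assumed to be constant on blocks.

\medskip
\noindent\textbf{Condition A4.} The rows of $\B^*$ take $m$ distinct values $\mathbf b_1,\dots,\mathbf b_m$.

\medskip
Let $\N_l^*=\{i:\vb_i^*=\mathbf b_l\}$, $\xi_n=\min_l|\N_l^*|/n$ and $\zeta_n=\min_{l\ne k}\|\mathbf b_l-\mathbf b_k\|$.

\begin{theorem}\label{thm:comm}
Assume Conditions A1--A4 and $\rho_n^2=o(\xi_n\zeta_n^2)$, and let $c=32(2+\epsilon)/\lambda_{K_1}(\SG_1)$. On the event \eqref{eq:M}, there is a permutation $\pi$ of $\{1,\dots,m\}$ such that
$$
\frac1n\sum_{l=1}^m|\N_l^*\setminus\widehat\N_{\pi(l)}|\le\frac{c\rho_n^2}{\zeta_n^2}
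\qquad\text{and}\qquad
\max_l\frac{|\N_l^*\setminus\widehat\N_{\pi(l)}|}{|\N_l^*|}\le\frac{c\rho_n^2}{\xi_n\zeta_n^2}.
$$
\end{theorem}

This implies Theorem 3 of \citet{zw}, whose hypothesis and bounds have the larger quantity $K_1r_n^2$ in place of $\rho_n^2$. For anomaly detection, only one part of their sparsity condition is needed.

\medskip
\noindent\textbf{Condition A5.} $\|\SSS^*\|_0\ge n^2a_n^2/c_0$ for a constant $c_0>0$.

\begin{theorem}\label{thm:anom}
Assume Conditions A1--A3 and A5. Let $s_{\min}$ be the least nonzero value of $|s_{ij}^*|$, and suppose $2\eta_n\le s_{\min}$ and $\rho_n=o(a_n\eta_n)$. On the event \eqref{eq:M},
$$
\frac{\#\{(i,j):|\widehat s_{ij}|>\eta_n,\ s_{ij}^*=0\}}{\#\{(i,j):|\widehat s_{ij}|>\eta_n\}\vee1}\le\frac{2c_0\rho_n^2}{a_n^2\eta_n^2}.
$$
\end{theorem}

Theorem 4 of \citet{zw} makes the stronger assumptions $\eta_n=o(s_{\min})$ and $C\sqrt{K_2}\,r_n=o(a_n^{3/2}\eta_n)$. Its bound has order $(na_n^3\eta_n^2)^{-1}$, compared with $(na_n^2\eta_n^2)^{-1}$ here.

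\section{Discussion}

The sharp norm bound for random matrices can be avoided because it is wasteful on the part of the error that lies in a fixed subspace. The benchmark argument bounds the squared noise level by $2.01^2\cdot2(K+2)n$. Ours pays $5Kn$ for the positive semidefinite part and only $3(K+1)n$ for the rest, which is less in total.

Theorems \ref{thm:M} and \ref{thm:LS} hold at every $n$ for which A1, A2 and \eqref{eq:large} hold, so they also allow $K_1$, $K_2$ and $C$ to vary with $n$. They apply to any feasible pair whose likelihood is at least that of the truth. They do not show that a particular algorithm finds such a pair, and we have not tried to optimize $C_1$ and $C_2$.

\appendix
\section*{Appendix}

\subsection*{A\quad Proof of the main result}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
The bound for $\LL=\M-\SSS$ follows from the bound for $\SSS$. Since $\|\SSS-\SSS^*\|_F\le\|\A\|_F^2+\|\A^*\|_F^2\le2\tau$, we may assume $\delta\le2\tau$.

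By \eqref{eq:X} and \eqref{eq:orth}, $\X=\J_n\M\J_n$, and likewise for $\X^*$. Hence $\|\X-\X^*\|_F\le\delta$. As $\lambda_{K_1}(\X^*)\ge4\tau$, Weyl's inequality gives $\lambda_{K_1}(\X)\ge2\tau$. The summands $2\B\B^\top$ and $\SSS$ of $\X$ have orthogonal ranges, so the nonzero eigenvalues of $\X$ are those of the two summands taken together. Those of $\SSS$ are at most $\tau$, so the $K_1$ largest belong to $2\B\B^\top$, which has rank at most $K_1$. Thus
\begin{equation}\label{eq:gap}
\text{the eigenvalues of $\SSS$ lie in $[0,\tau]$, and those of $2\B\B^\top$ lie in $\{0\}\cup[2\tau,\infty)$.}
\end{equation}
The same holds for the true pair. The tent function $g(x)=\max\{0,\tau-|x-\tau|\}$ equals $x$ on $[0,\tau]$ and vanishes on $[2\tau,\infty)$. Therefore
$$
\SSS=g(\X)\qquad\text{and}\qquad\SSS^*=g(\X^*).
$$
Let $(\mu_i,\uu_i)$ and $(\mu_j^*,\uu_j^*)$ be orthonormal eigensystems of $\X$ and $\X^*$. Then $\uu_i^\top\{g(\X)-g(\X^*)\}\uu_j^*=\{g(\mu_i)-g(\mu_j^*)\}\uu_i^\top\uu_j^*$. Since $g$ is $1$-Lipschitz, summing the squares gives
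\begin{equation}\label{eq:lip}
\|g(\X)-g(\X^*)\|_F^2\le\sum_{i,j}(\mu_i-\mu_j^*)^2(\uu_i^\top\uu_j^*)^2=\|\X-\X^*\|_F^2\le\delta^2,
\end{equation}
as required.
\end{proof}

The proof of Theorem \ref{thm:M} uses the following lemma twice. On the unit sphere of a Euclidean space, the cap with center $\uu$ and angle $\theta$ is the set $\{\xx:\langle\xx,\uu\rangle\ge\cos\theta\}$.

\begin{lemma}\label{lem:cap}
Let $\phi$ be a random continuous function on the unit sphere of $\R^N$, $N\ge2$, with $\E e^{t\phi(\xx)}\le e^{t^2}$ for every $\xx$ and every $t>0$. For $\gamma>0$ and $0<\theta<\pi/2$,
$$
\Pr\big(\text{$\phi$ has average at least $\gamma$ on some cap of angle $\theta$}\big)\le2N(\sin\theta)^{-N}e^{-\gamma^2/4}.
$$
\end{lemma}

\begin{proof}
Let $\omega_k$ be the volume of the unit ball of $\R^k$. A cap projects onto an $(N-1)$-dimensional ball of radius $\sin\theta$, so its area is at least $\omega_{N-1}(\sin\theta)^{N-1}$. The sphere has area $N\omega_N\le2N\omega_{N-1}$, because the ball fits in a cylinder of height $2$. Each cap thus covers a fraction at least $q=(\sin\theta)^N/(2N)$ of the sphere.

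Let $W$ be the average of $e^{t\phi}$ over the sphere, so that $\E W\le e^{t^2}$. On the event in question, Jensen's inequality on the cap gives $W\ge qe^{t\gamma}$. Apply Markov's inequality with $t=\gamma/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:M}]
\emph{Step 1: Taylor expansion.} Let $\DD=\widehat\M-\M^*$, and let $\Z$ be the symmetric matrix with entries $z_{ij}=G^{-1}p'(y_{ij}\mid m_{ij}^*)/p(y_{ij}\mid m_{ij}^*)$. The true pair is feasible, so
\begin{equation}\label{eq:basic}
0\le\ell(\widehat\M)-\ell(\M^*)\le G\langle\Z,\DD\rangle-\frac H2\|\DD\|_F^2 .
\end{equation}
The $z_{ij}$ with $i\le j$ are independent and lie in $[-1,1]$. They have mean zero because $\sum_tp(t\mid x)=1$ for all $x$. Hoeffding's lemma gives $\E e^{sz_{ij}}\le e^{s^2/2}$ for all real $s$. Hence, for every fixed symmetric $\D$ with $\|\D\|_F=1$,
\begin{equation}\label{eq:sg}
\E e^{t\langle\Z,\D\rangle}\le\exp\Big(\frac{t^2}2\sum_iD_{ii}^2+2t^2\sum_{i<j}D_{ij}^2\Big)\le e^{t^2}.
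\end{equation}

\emph{Step 2: Splitting the error.} Let $\mathcal U$ be the span of $\one_n$ and the columns of $\B^*$ and $\A^*$, and let $\Q$ be the orthogonal projection onto $\mathcal U^\perp$. On symmetric matrices, $\Pi\D=\D-\Q\D\Q$ is the orthogonal projection onto the nonrandom subspace $\mathcal V=\{\D:\Q\D\Q=\mathbf 0\}$. In a basis adapted to $\mathcal U$, this subspace consists of the symmetric matrices supported on the first $\dim\mathcal U$ rows and columns. Its dimension $N$ therefore satisfies $n\le N\le(K+1)n$. By \eqref{eq:X},
\begin{equation}\label{eq:split}
\DD=\Pi\DD+\DD_0,\qquad \DD_0=\Q\DD\Q=\Q\widehat\X\Q .
\end{equation}
The two terms are orthogonal, and $\DD_0$ is positive semidefinite of rank at most $K$.

\emph{Step 3: Bounding the noise.} We claim that, with probability at least $1-C_1e^{-C_2n}$,
\begin{equation}\label{eq:noise}
\|\Pi\Z\|_F\le\sqrt{3N}\qquad\text{and}\qquad\lambda:=\lambda_1(\Z)\le\sqrt{5n}.
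\end{equation}
By \eqref{eq:sg}, Lemma \ref{lem:cap} applies to $\phi(\D)=\langle\Z,\D\rangle=\langle\Pi\Z,\D\rangle$ on the unit sphere of $\mathcal V$. On the cap of angle $\pi/4$ in the direction of $\Pi\Z$, we have $\phi\ge\|\Pi\Z\|_F/\sqrt2$. Hence
$$
\Pr\big(\|\Pi\Z\|_F>\sqrt{3N}\big)\le2N\,2^{N/2}e^{-3N/8}.
$$
By \eqref{eq:sg} with $\D=\xx\xx^\top$, the lemma also applies to $\phi(\xx)=\xx^\top\Z\xx$ on the unit sphere of $\R^n$. Take the cap of angle $\pi/6$ around a unit eigenvector $\uu$ for $\lambda$. A uniform point of this cap is $\xx=\uu\cos\psi+\ww\sin\psi$, where $\sin^2\psi\le1/4$ and $\ww$ is uniform on the unit sphere of $\uu^\perp$, independently of $\psi$. Then
$$
\phi(\xx)=\lambda\cos^2\psi+(\ww^\top\Z\ww)\sin^2\psi .
$$
The average of $\ww^\top\Z\ww$ is $(\tr\Z-\lambda)/(n-1)\ge-2n/(n-1)\ge-4$. So if $\lambda\ge0$, the average of $\phi$ on the cap is at least $3\lambda/4-1$. Taking $\gamma=\frac34\sqrt{5n}-1$ gives
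$$
\Pr\big(\lambda>\sqrt{5n}\big)\le2n\,2^ne^{-45n/64+\sqrt n}.
$$
Both $3/4$ and $45/64=0.703\ldots$ exceed $\log2=0.693\ldots$, and $N\ge n$. This proves the claim with universal constants.

\emph{Step 4: Conclusion.} Suppose \eqref{eq:noise} holds. Since $\DD_0$ is positive semidefinite of rank at most $K$, we have $\langle\Z,\DD_0\rangle\le\sqrt{5n}\,\tr\DD_0\le\sqrt{5Kn}\,\|\DD_0\|_F$. By \eqref{eq:split} and the Cauchy--Schwarz inequality,
$$
\langle\Z,\DD\rangle\le\sqrt{3(K+1)n}\,\|\Pi\DD\|_F+\sqrt{5Kn}\,\|\DD_0\|_F\le\sqrt{(8K+3)n}\,\|\DD\|_F .
$$
Substituting this in \eqref{eq:basic} yields $\|\DD\|_F\le2GH^{-1}\sqrt{(8K+3)n}=n\rho_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LS}]
The true and the estimated pairs are feasible, so $\|\A^*\|_F^2$ and $\|\widehat\A\|_F^2$ are at most $\kappa^2C^2na_n\le\tau$ by \eqref{eq:large}. Apply Lemma \ref{lem:sep}, with $\delta\le n\rho_n$.
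\end{proof}

\subsection*{B\quad Proofs for community and anomaly detection}

\begin{proof}[Proof of Theorem \ref{thm:comm}]
For large $n$ we have $\tau\ge n\lambda_{K_1}(\SG_1)/4$ and $n\rho_n\le2\tau$, so \eqref{eq:gap} holds for the true and the estimated pairs. Let $h$ be the continuous function that is $0$ on $[0,\tau]$, linear on $[\tau,2\tau]$, and equal to $\sqrt{x/2}$ on $[2\tau,\infty)$. By \eqref{eq:gap},
$$
\widehat\RR:=h(\widehat\X)=(\widehat\B\widehat\B^\top)^{1/2},\qquad \RR^*:=h(\X^*)=\{\B^*(\B^*)^\top\}^{1/2}.
$$
The function $\sqrt\tau\,h$ is $1$-Lipschitz, so the computation in \eqref{eq:lip} gives
$$
\|\widehat\RR-\RR^*\|_F^2\le n^2\rho_n^2/\tau\le4n\rho_n^2/\lambda_{K_1}(\SG_1).
$$
The rows of $\widehat\RR$ have the same Gram matrix as those of $\widehat\B$, and likewise for $\RR^*$ and $\B^*$. The detected partition is therefore a $(1+\epsilon)$-approximate $k$-means partition for $\widehat\RR$. Moreover, the rows of $\RR^*$ are constant on each true community and at least $\zeta_n$ apart across communities.

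Form $\overline\RR$ by replacing each row of $\widehat\RR$ by the mean over its detected community. Since $\RR^*$ has $m$ distinct rows, $\|\overline\RR-\widehat\RR\|_F^2\le(1+\epsilon)\|\RR^*-\widehat\RR\|_F^2$. It follows that
$$
\|\overline\RR-\RR^*\|_F^2\le2(2+\epsilon)\|\widehat\RR-\RR^*\|_F^2\le cn\rho_n^2/4 .
$$
Call a node good if its rows in $\overline\RR$ and $\RR^*$ are less than $\zeta_n/2$ apart. At most $cn\rho_n^2/\zeta_n^2=o(n\xi_n)$ nodes are not good, so every true community has a good node. Good nodes from different true communities have different rows in $\overline\RR$, and hence different detected labels. The $m$ true communities thus use nonempty, disjoint sets of labels on their good nodes. As there are only $m$ labels, each set is a singleton $\{\pi(l)\}$. Under $\pi$ every good node is correctly labeled, which gives the first bound. The second follows from $|\N_l^*|\ge n\xi_n$.
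\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anom}]
A false discovery has $|\widehat s_{ij}-s_{ij}^*|>\eta_n$. A missed anomaly has $|\widehat s_{ij}-s_{ij}^*|\ge s_{\min}-\eta_n\ge\eta_n$. By Theorem \ref{thm:LS}, there are at most $n^2\rho_n^2/\eta_n^2=o(n^2a_n^2)$ pairs of these two kinds. This count bounds the numerator. With Condition A5, it also shows that the denominator is at least $n^2a_n^2/(2c_0)$ for large $n$.
\end{proof}

\end{document}
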